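\documentclass[12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newdefinition{assumption}{Assumption}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Om}{{|\Omega|}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Sample Approximation Bound for Chance Constrained Distributionally Robust Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lei and Mehrotra bounded the error caused by discretizing the support in a chance constrained distributionally robust model. We derive their bound, with the same constants, from the area of a triangle and one comparison of feasible sets. The original proof uses two conditions that its statement does not list. We state both, and give examples showing that the bound is false if either is omitted.
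\end{abstract}

\end{frontmatter}

\section{Introduction}

A chance constraint limits the probability that a decision turns out to be infeasible. Distributionally robust optimization (DRO) treats the underlying distribution as an unknown member of an ambiguity set $\cP$ of distributions on a support $\Xi$. Lei and Mehrotra \cite{LM} combined the two in a model where one distribution governs both the cost and the constraint:
\begin{equation}\label{model}
\begin{aligned}
v^*:=\min_{x\in\cX}\; q(x),\qquad q(x):=\max_{\PP\in\cP}\;&\EE_\PP[F(x,\xi)]\\
\text{s.t.}\;&\PP\big(G(x,\xi)\le 0\big)\ge 1-\theta,
\end{aligned}
\end{equation}
with $\theta\in[0,1]$. Their main theorem \cite[Theorem 1]{LM} bounds the change in $v^*$ when $\Xi$ is replaced by a finite sample. This paper gives a shorter proof of that bound.

For a distribution $\PP$ and a level $t\ge0$, write
\[
v_\PP(t):=\inf\big\{\EE_\PP[F(x,\xi)] \;\big|\; x\in\cX,\ \PP(G(x,\xi)>0)\le t\big\},
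\]
where $\inf\emptyset=+\infty$. We work under the assumption below, together with Assumptions~\ref{as:net} and~\ref{as:order}.

\begin{assumption}\label{as:basic}
(1.1) $\Xi\subseteq\mathbb{R}^d$ is compact and $\cX\subseteq\mathbb{R}^n$ is nonempty.
(1.2) For each $x\in\cX$, the real functions $F(x,\cdot)$ and $G(x,\cdot)$ are Lipschitz with constants $\kappa^F$ and $\kappa^G$.\footnote{The proof in \cite{LM} also treats $G$ as scalar. A vector constraint is covered by passing to $\max_i G_i$, which defines the same event and is $\kappa^G$-Lipschitz. Condition (1.5) then refers to this maximum.}
(1.3) The inner problem of \eqref{model} is solvable for each $x$, and \eqref{model} has an optimal solution $(x^*,\PP^*)$.
(1.4) There are $r>0$ and $\kappa^\theta\ge0$ such that $v_{\PP^*}(\theta)\le v_{\PP^*}(\theta+s)+\kappa^\theta s$ for $0\le s\le r$.
(1.5) For each $x\in\cX$, the random variable $G(x,\xi)$ has a density bounded by $C^{\cP}$ under $\PP^*$.
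\end{assumption}

\subsection{Literature Review}

For DRO without a chance constraint, Liu, Pichler and Xu \cite{LPX} bounded the discretization error by the Hausdorff distance between the ambiguity sets in the Kantorovich metric. The linear term of our bound comes from their argument.

For chance constraints, Luedtke and Ahmed \cite{LA} compared a problem with its sample approximation by shifting the risk level. This device appears in \cite{LM} and again here. Guo, Xu and Zhang \cite{GXZ} and Cherukuri and Hota \cite{CH} proved convergence results for models that impose the constraint under every distribution in the ambiguity set. In \eqref{model} the constraint instead restricts the distributions available to the maximizer.

The closest work is \cite{LM}, which contains the only earlier proof of the bound that we know. Its main step reproves the inequality $d_K\le\sqrt{2Cd_W}$ between the Kolmogorov and Wasserstein distances of two real random variables, one of which has a density bounded by $C$. That step follows the smoothing argument in Ross \cite[Proposition 1.2]{Ross}; see Gaunt and Li \cite{GL} for extensions. Our Proposition~\ref{prop:area} is one side of this known inequality. Its proof rests on the classical view of $d_W$ as the area between two distribution functions \cite{Val}, and we claim no novelty for the inequality or for that view.

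\subsection{Contributions}

We prove the bound of \cite[Theorem 1]{LM} using only the definition of the Kantorovich metric and Fubini's theorem. If two violation probabilities differ by $a$, then a triangle of area $a^2/(2C^{\cP})$ fits between the two tail functions. This observation replaces the upper and lower approximations of an indicator, the estimates of their errors, and the tuning of their width. One comparison of feasible sets then replaces the max--min--sup estimates over the two ambiguity sets. We need regularity only at $\PP^*$, and we need neither compact solution sets nor attainment of the infima $v_\PP(t)$.

One qualification is necessary. With only the hypotheses listed in \cite{LM}, the theorem is false. We prove it under the two further conditions that the original proof uses, identified in Section~\ref{sec:known}. Section~\ref{sec:examples} shows that neither can be deleted.

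\section{Model Approximation and Known Results}

Let $\Xi_\Om\subseteq\Xi$ consist of $\Om$ points, and let $\cP_\Om$ contain those members of $\cP$ that are supported on $\Xi_\Om$. The sampled model is
\begin{equation}\label{sampled}
\begin{aligned}
\hat v_\Om:=\min_{x\in\cX}\; q_\Om(x),\qquad q_\Om(x):=\max_{\QQ\in\cP_\Om}\;&\EE_\QQ[F(x,\xi)]\\
\text{s.t.}\;&\QQ\big(G(x,\xi)\le 0\big)\ge 1-\theta.
\end{aligned}
\end{equation}
As in \cite{LM}, this model and its inner problems are taken to be solvable.

\subsection{Additional Definitions and Assumptions}

\begin{definition}
The covering radius of the sample and the Kantorovich metric are
\[
\beta_\Om:=\max_{\xi\in\Xi}\min_{\xi'\in\Xi_\Om}\|\xi-\xi'\|,
\qquad
\rho(\PP,\QQ):=\sup_h\big|\EE_\PP[h]-\EE_\QQ[h]\big|,
\]
where $h$ ranges over the $1$-Lipschitz functions on $\Xi$.
\end{definition}

\begin{assumption}\label{as:net}
There is a constant $C^H$ such that $\min_{\QQ\in\cP_\Om}\rho(\PP,\QQ)\le C^H\beta_\Om$ for every $\PP\in\cP$.
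\end{assumption}

Because $\cP_\Om\subseteq\cP$, this is the Hausdorff distance condition \cite[Assumption 2]{LM}. Fix a point $\PP^*_\Om$ of $\cP_\Om$ nearest to $\PP^*$, and put
\[
\delta:=C^H\beta_\Om,\qquad \epsilon:=\sqrt{2\kappa^GC^{\cP}\delta}.
\]

\begin{assumption}\label{as:order}
$v^*=v_{\PP^*}(\theta)$ and $v_{\PP^*_\Om}(\theta)\le\hat v_\Om$.
\end{assumption}

\subsection{Known Results}\label{sec:known}

Theorem 1 of \cite{LM} asserts that $|v^*-\hat v_\Om|\le\kappa^F\delta+\kappa^\theta\epsilon$ for large $\Om$. Besides (1.1)--(1.3) and Assumption~\ref{as:net}, it lists three hypotheses. The solution sets are compact. For $\PP\in\cP$, the function $v_\PP$ is locally Lipschitz with constant $\kappa^\theta$, which implies (1.4). The continuous members of $\cP$ have densities bounded by $C^{\cP}$.

The proof there uses more in two places.
\begin{enumerate}
\item[(a)] The density bound is applied to $G(x,\xi)$ in \cite[Eq.~(16)]{LM}, and the result is used at $\PP^*$ in \cite[Eq.~(22)]{LM}. This is our condition (1.5).
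\item[(b)] The two relations in Assumption~\ref{as:order} are used without proof in \cite[Eqs.~(24) and (25)]{LM}. They treat the minimum and the maximum as interchangeable.
\end{enumerate}
Thus each hypothesis of our Theorem~\ref{thm:main} is either assumed in \cite{LM} or used in its proof. No result of \cite{LM} is used below.

\section{Convergence Results}

Proposition~\ref{prop:area} compares violation probabilities, and Theorem~\ref{thm:main} deduces the bound. These two arguments are the entire proof. Corollary~\ref{cor:linear} and Theorem~\ref{thm:inner} are supplements.

\begin{proposition}\label{prop:area}
Let $\PP,\QQ$ be distributions on $\Xi$, and let $g:\Xi\to\mathbb{R}$ be $\kappa$-Lipschitz. If $g(\xi)$ has a density bounded by $C$ under $\PP$, then
\[
\PP(g>0)-\QQ(g>0)\le\sqrt{2\kappa C\rho(\PP,\QQ)}.
\]
\end{proposition}

\begin{proof}
Call the left side $a$; we may suppose $a>0$. Raising the threshold from $0$ to $u\ge0$ lowers the first probability by at most $Cu$ and does not raise the second. Hence $\PP(g>u)-\QQ(g>u)\ge a-Cu$. Integrating,
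\[
\frac{a^2}{2C}\le\int_0^{a/C}\big[\PP(g>u)-\QQ(g>u)\big]\,du
=\EE_\PP[h]-\EE_\QQ[h]\le\kappa\rho(\PP,\QQ),
\]
since $h:=\int_0^{a/C}\mathbf{1}_{\{g>u\}}\,du=\min\{\max\{g,0\},a/C\}$ is $\kappa$-Lipschitz. $~\Box$
\end{proof}

The main theorem follows by applying this to each decision that is feasible for $\PP^*_\Om$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic}--\ref{as:order} hold, and let the sample be fine enough that $\epsilon\le r$. Then
\begin{equation}\label{bound}
0\le v^*-\hat v_\Om\le\kappa^FC^H\beta_\Om+\kappa^\theta\sqrt{2\kappa^GC^{\cP}C^H\beta_\Om}.
\end{equation}
\end{theorem}

\begin{proof}
The inclusion $\cP_\Om\subseteq\cP$ gives $q_\Om\le q$, so $\hat v_\Om\le v^*$.

Write $\QQ=\PP^*_\Om$, so that $\rho(\PP^*,\QQ)\le\delta$. Let $t\ge0$, and let $x\in\cX$ satisfy $\QQ(G(x,\xi)>0)\le t$. Proposition~\ref{prop:area} and the definition of $\rho$ give
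\[
\PP^*(G(x,\xi)>0)\le t+\epsilon,\qquad
\EE_{\PP^*}[F(x,\xi)]\le\EE_\QQ[F(x,\xi)]+\kappa^F\delta.
\]
Taking the infimum over such $x$ yields
\begin{equation}\label{shift}
v_{\PP^*}(t+\epsilon)\le v_\QQ(t)+\kappa^F\delta.
\end{equation}
By (1.4), \eqref{shift} at $t=\theta$, and Assumption~\ref{as:order},
\[
v^*=v_{\PP^*}(\theta)\le v_{\PP^*}(\theta+\epsilon)+\kappa^\theta\epsilon
\le\hat v_\Om+\kappa^F\delta+\kappa^\theta\epsilon.\qquad\Box
\]
\end{proof}

The condition $\epsilon\le r$ holds for all large $\Om$ whenever $\beta_\Om\to0$. Rates in terms of $\Om$ follow by inserting an estimate of $\beta_\Om$ into \eqref{bound}.

One may also read the two models in the max--min order, so that $v^*=\max_{\PP\in\cP}v_\PP(\theta)$ with maximizer $\PP^*$, and $\hat v_\Om=\max_{\QQ\in\cP_\Om}v_\QQ(\theta)$. Then Assumption~\ref{as:order} and the inequality $\hat v_\Om\le v^*$ are automatic, and the same proof gives \eqref{bound}.

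If the Lipschitz hypothesis of \cite{LM} is imposed on every member of $\cP$ and at every level, the square root term can be removed.

\begin{corollary}\label{cor:linear}
In the setting of Theorem~\ref{thm:main}, suppose that $v_{\PP^*_\Om}$ is finite and continuous on $[0,1]$, and that $\epsilon\le\theta$. Then $0\le v^*-\hat v_\Om\le\kappa^FC^H\beta_\Om$.
\end{corollary}

\begin{proof}
Probabilities under $\QQ=\PP^*_\Om$ take finitely many values, and therefore so does $v_\QQ$. Being continuous, $v_\QQ$ is constant. Now \eqref{shift} at $t=\theta-\epsilon$ gives
\[
v^*\le v_\QQ(\theta-\epsilon)+\kappa^F\delta=v_\QQ(\theta)+\kappa^F\delta\le\hat v_\Om+\kappa^F\delta.\qquad\Box
\]
\end{proof}

For the min--max order, Assumption~\ref{as:order} can be avoided by placing the regularity conditions on the inner problem. Let $q(x,t)$ denote the inner optimal value of \eqref{model} with $t$ in place of $\theta$.

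\begin{theorem}\label{thm:inner}
Let (1.1)--(1.3) and Assumption~\ref{as:net} hold, let $\hat x$ solve \eqref{sampled}, and let $\epsilon\le\theta$. Suppose that $q(\hat x,\theta)\le q(\hat x,\theta-\epsilon)+\kappa^\theta\epsilon$. Suppose also that $q(\hat x,\theta-\epsilon)$ is attained at some $\PP$ under which $G(\hat x,\xi)$ has a density bounded by $C^{\cP}$. Then \eqref{bound} holds.
\end{theorem}

\begin{proof}
As before, $\hat v_\Om\le v^*$. Choose $\QQ\in\cP_\Om$ with $\rho(\PP,\QQ)\le\delta$. Proposition~\ref{prop:area} for $g=-G(\hat x,\cdot)$, together with $\PP(G(\hat x,\xi)=0)=0$, gives
\[
\QQ(G(\hat x,\xi)<0)\ge\PP(G(\hat x,\xi)\le0)-\epsilon\ge1-\theta.
\]
So $\QQ$ is feasible in \eqref{sampled} at $\hat x$. Since $q(\hat x,\theta)\ge v^*$,
\[
\hat v_\Om\ge\EE_\QQ[F(\hat x,\xi)]\ge q(\hat x,\theta-\epsilon)-\kappa^F\delta
\ge v^*-\kappa^\theta\epsilon-\kappa^F\delta.\qquad\Box
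\]
\end{proof}

\section{Examples}\label{sec:examples}

The two examples show that Theorem~\ref{thm:main} fails without Assumption~\ref{as:order} and without (1.5), respectively. Both use the uniform distribution $\UU$ on $\Xi=[-\frac12,\frac12]$ and its midpoint quantizations. For $j\ge0$, let $\QQ_j$ be uniform on the $5^j$ points of
\[
\Xi_{5^j}:=\{i/5^j \mid i\in\mathbb{Z},\ |i|<5^j/2\}.
\]
These grids are nested, $\QQ_0$ is the point mass at $0$, and
\begin{equation}\label{means}
\EE_\UU|\xi|=\tfrac14,\qquad \EE_{\QQ_j}|\xi|=\tfrac14\big(1-25^{-j}\big).
\end{equation}

Take $\cP=\{\UU,\QQ_0,\QQ_1,\dots\}$ and $\Om=5^k$ with $k\ge1$. Then $\cP_\Om=\{\QQ_0,\dots,\QQ_k\}$ and $\beta_\Om=1/(2\cdot5^k)$. Rounding to the nearest point of $\Xi_\Om$ moves each point by at most $\beta_\Om$. It carries $\UU$, and each $\QQ_j$ with $j>k$, to $\QQ_k$. Hence Assumption~\ref{as:net} holds with $C^H=1$.

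\subsection{Order of Optimization}\label{ex:order}

\begin{proposition}\label{prop:counter}
Let $\theta=\frac3{10}$, $\cX=\{\frac7{20},1\}$, $F(x,\xi)=|\xi|$ and $G(x,\xi)=|\xi|-x$. Assumptions~\ref{as:basic} and~\ref{as:net} hold, as do all the listed hypotheses of \cite[Theorem 1]{LM}, with constants independent of $k$. Nevertheless $v^*-\hat v_\Om=\frac14$ for every $k\ge1$.
\end{proposition}

\begin{proof}
Both $\UU$ and $\QQ_0$ satisfy the chance constraint at both decisions. By \eqref{means}, $q\equiv\frac14$, attained only at $\UU$. Thus $v^*=\frac14$ and $\PP^*=\UU$.

For $N=5^j$ with $j\ge1$, the number $7N/20=7\cdot5^{j-1}/4$ has fractional part $\frac34$. Therefore
\[
\QQ_j\big(|\xi|\le\tfrac7{20}\big)=\frac{2\lfloor7N/20\rfloor+1}{N}=\frac7{10}-\frac1{2N}<1-\theta.
\]
So $\QQ_0$ is the only feasible member of $\cP_\Om$ at $x=\frac7{20}$. As $F\ge0$, this gives $\hat v_\Om=0$.

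It remains to check the hypotheses. All inner problems are solvable, the solution sets are finite, and $\kappa^F=\kappa^G=1$. The decision $x=1$ never violates the constraint, so $v_\PP(t)=\EE_\PP|\xi|$ is constant in $t$ for every $\PP\in\cP$. The only continuous member of $\cP$ is $\UU$. Under it, both $\xi$ and $G(x,\xi)$ have densities bounded by $C^{\cP}=2$. $~\Box$
\end{proof}

The right side of \eqref{bound} tends to $0$ as $k\to\infty$, so the bound fails for all large $k$. The relation that breaks down is $v_{\PP^*_\Om}(\theta)\le\hat v_\Om$.

Convexity of $\cP$ does not help. Replace $\QQ_0$ by the distribution with mass $\frac7{10}$ at $0$ and $\frac3{10}$ at $\frac25$, and enlarge $\cP$ to all mixtures of its members. The hypotheses are checked in the same way. The new distribution meets the constraint at $x=\frac7{20}$ with equality, so it is the only feasible member of $\cP_\Om$ there. Hence $\hat v_\Om=\frac3{25}$, while $v^*=\frac14$.

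\subsection{Density of the Constraint Function}

A bounded density for $\xi$ cannot replace (1.5). Add to the model of Proposition~\ref{prop:counter} the decisions $x=-j$ for $j=1,2,\dots$, with
\[
F(-j,\xi)=1-5|\xi|,\qquad G(-j,\xi)=\min_{\xi'\in\Xi_{5^j}}|\xi-\xi'|.
\]

\begin{proposition}
The enlarged model satisfies (1.1)--(1.4) and Assumptions~\ref{as:net} and~\ref{as:order}, with constants independent of $k$, and $\PP^*=\UU$. Again $v^*-\hat v_\Om=\frac14$ for every $k\ge1$.
\end{proposition}

\begin{proof}
Now $\kappa^F=5$ and $\kappa^G=1$. At each new decision $\QQ_0$ is feasible and has the largest possible cost, so $q(-j)=q_\Om(-j)=1$. The optimal values and solutions are therefore unchanged.

Under $\UU$, each new decision violates the constraint with probability one. Hence $v_\UU(t)=\frac14=v^*$ for all $t<1$, which gives (1.4) and the first relation of Assumption~\ref{as:order}. For $j\ge1$, the decision $-j$ never violates the constraint under $\QQ_j$, and by \eqref{means} its expected cost is at most $1-\frac65<0$. Also $v_{\QQ_0}(\theta)=0$. Thus $v_\QQ(\theta)\le0=\hat v_\Om$ for every $\QQ\in\cP_\Om$, which gives the second relation. $~\Box$
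\end{proof}

\end{document}
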